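# Accelerated Prefix Shuffling: Tight Variance-Dependent Complexity for Strongly Convex Finite Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study shuffling methods for a $\mu$-strongly convex average of $n$ possibly non-convex $L$-smooth functions whose gradients have variance at most $\sigma^2$. For this class, Nguyen, Tran and Nguyen obtained the complexity $\tilde O(\min\{\sigma^2/(\mu\varepsilon),n\}\,\kappa)$, where $\kappa=L/\mu$, and asked whether shuffling can match uniform sampling. Put $N=\max\{\sigma^2/(\mu\varepsilon),\sqrt\kappa\}$. We give a Random Reshuffling method with $O(d)$ memory and complexity

$$\tilde O\big(n+\min\{N\sqrt n,\ (n^2\kappa N)^{1/3},\ n^{5/6}\sqrt\kappa\}\big),$$

which falls to $\tilde O(N)$ for large $n$. When $\sigma^2/(\mu\varepsilon)\ge\sqrt\kappa$, its number of epochs is optimal up to logarithms among linear-span shuffling methods, whatever permutations they use. Shuffling is therefore polynomially slower than uniform sampling on this class.

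## 1 Introduction

This paper concerns the finite-sum problem

$$\min_{w\in\mathbb R^d}\Big\{P(w):=\frac1n\sum_{i=1}^nf_i(w)\Big\},\tag{1}$$

in which every $f_i$ is $L$-smooth and $P$ is $\mu$-strongly convex. The components need not be convex, so (1) covers both regularized logistic regression and the subproblems of shift-and-invert PCA [2]. We seek a point with $\mathbb E[P(w)]-P_*\le\varepsilon$, where $P_*=\min P$.

Let $\sigma^2$ bound the variance of the component gradients, and let $\Delta\ge\varepsilon$ be the initial gap. Throughout,

$$\kappa=\frac L\mu,\qquad N=\max\Big\{\frac{\sigma^2}{\mu\varepsilon},\sqrt\kappa\Big\},\qquad 
\mathcal K=\min\Big\{\frac N{\sqrt n},\ \Big(\frac{\kappa N}n\Big)^{1/3},\ \frac{\sqrt\kappa}{n^{1/6}}\Big\}.$$

A tilde hides powers of the logarithms of $n$, $\kappa$ and $\Delta/\varepsilon$.

**Variance Reduction.** With independently sampled indices, accelerated stochastic approximation solves (1) with $\tilde O(N)$ gradients [10]. SVRG [12] and SARAH [21] remove the dependence on $\sigma$ by computing occasional full gradients. For non-convex components, Katyusha X [2] needs $\tilde O(n+n^{3/4}\sqrt\kappa)$ gradients.

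**Shuffling-Based Methods.** A shuffling method works in epochs, each of which visits every component exactly once. Only the last epoch may be left unfinished. Under Random Reshuffling (RR), each epoch has a new uniformly random order.

We measure total complexity by the number of visits, including those at which the method ignores the component. Our algorithms evaluate at most two gradients per visit, so our upper bounds also count gradient evaluations.

**Variance Reduction with Shuffling.** The general bounds known for shuffling SVRG and SARAH are $\tilde O(n\kappa)$ or larger [5, 16, 17]. Nguyen, Tran and Nguyen [20] state this bound for the Exact Mode of Adjusted Shuffling SARAH, assuming strong convexity of $P$ only. Nesterov's method [19], with one full gradient per epoch, gives $\tilde O(n\sqrt\kappa)$. None of these bounds benefits from a small variance.

**The Scalability Bottleneck.** The Inexact Mode of [20] has complexity $\tilde O(\kappa\sigma^2/(\mu\varepsilon))$, independent of $n$. It reads a short prefix of each permutation and then reshuffles at no cost. Prefixes of length one amount to independent sampling, so with that kind of access the $\tilde O(N)$ bound of [10] already applies. The question left open concerns methods that complete their epochs:

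*What is the optimal complexity of shuffling, as a joint function of $n$, $\kappa$ and $\sigma^2/(\mu\varepsilon)$?*

**Our Contributions.**

- **Algorithm Design.** Accelerated Prefix Shuffling solves proximal subproblems on short prefixes of the permutations, where the sampling bias is small. Its outer momentum uses only exact gradients. Like the method of [20], it has an Exact and an Inexact Mode.
- **Theoretical Analysis and Scalability.** The method needs $\tilde O(1+\mathcal K)$ epochs. For large $n$, its inner routine alone needs only $\tilde O(N)$ visits. Up to logarithms, the resulting bound never exceeds that of [20], although we pay for every skipped component.
- **Matching Lower Bound.** After $E$ epochs, with $E$ up to about $\sqrt\kappa/n^{1/6}$, every linear-span shuffling method has worst-case error
$$\tilde\Omega\Big(\frac{\sigma^2}\mu\min\Big\{\frac1{\sqrt n\,E},\ \frac{\kappa}{nE^3}\Big\}\Big).$$
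The permutations may be chosen adaptively. This makes all three terms of $\mathcal K$ sharp. For these methods, it also answers negatively the closing question of [20], whether shuffling can attain the rates of uniform sampling.

**Table 1.** Total complexity for (1), without logarithms. The first row assumes gradients bounded by $G$. In the three rows marked $*$, an additive $n$ is omitted, and the bound is matched by Corollary 3.3 once $\mathcal K$ exceeds a polylogarithm.

| Method | Complexity | Regime | Sampling |
|---|---|---|---|
| Shuffling SGD [1] | $n\kappa+\kappa\sqrt{nG^2/(\mu\varepsilon)}$ | all | RR |
| Exact Mode of [20] | $n\kappa$ | all | any order |
| Nesterov [19] | $n\sqrt\kappa$ | all | any order |
| Inexact Mode of [20] | $\kappa\sigma^2/(\mu\varepsilon)$ | large $n$ | fresh subsets |
| [10] and [2] | $\min\{N,\ n+n^{3/4}\sqrt\kappa\}$ | all | independent |
| **This paper**$^*$ | $N\sqrt n$ | $\sqrt\kappa\le\sigma^2/(\mu\varepsilon)\le n^{1/4}\sqrt\kappa$ | RR |
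| **This paper**$^*$ | $(n^2\kappa N)^{1/3}$ | $n^{1/4}\sqrt\kappa\le N\le\sqrt{n\kappa}$ | RR |
| **This paper**$^*$ | $n^{5/6}\sqrt\kappa$ | $N\ge\sqrt{n\kappa}$ | RR |
| **This paper** | $N$ | $n\ge N\min\{\kappa,N\}$ | RR |

**Related Work.** The closest works are [16, 17, 20]. Shamir [23] bounded the bias of without-replacement sampling within one pass and treated SVRG for least squares.

For plain shuffling SGD, recent results cover convex components with large steps [15] and non-convex components with a strongly convex average [14]. The lower bounds of [7, 22] concern SGD-type updates. The survey [8] lists only algorithm-specific lower bounds, and none for shuffled variance reduction.

Our algorithm combines three known tools:

- accelerated stochastic approximation [10];
- recursive regularization [3, 9];
- the accelerated proximal extragradient step [18], in a strongly convex form close to [13].

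Our lower bound uses the chain principle of [19] and the simultaneous-query oracle of [4]. Its radial walls are inspired by [6]. The idea that a query betrays the samples used to form it comes from adaptive data analysis [11].

## 2 Accelerated Prefix Shuffling

The inner routine approximately minimizes $\Phi=P+q$, where $q$ is a known quadratic. It uses one of two estimators of $\nabla\Phi(p)$.

- **Exact Mode:** $\nabla f_i(p)-\nabla f_i(y)+\nabla P(y)+\nabla q(p)$. Here $y$ is the starting point, and $\nabla P(y)$ costs one extra epoch.
- **Inexact Mode:** $\nabla f_i(p)+\nabla q(p)$.

> **Algorithm 1:** $\mathrm{Prefix}(\Phi,y,\lambda,\alpha,m)$
>
> 1. Set $x_0=z_0=y$. Begin an epoch with a uniformly random permutation $\pi$.
> 2. For $t=1,\dots,m$:
>    - Set $p_t=(x_{t-1}+\alpha z_{t-1})/(1+\alpha)$.
>    - Let $v_t$ be the estimator at $p_t$ with $i=\pi^t$.
>    - Set $x_t=p_t-(\alpha^2/\lambda)v_t$ and $z_t=(1-\alpha)z_{t-1}+\alpha p_t-(\alpha/\lambda)v_t$.
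> 3. Return $x_m$.

The outer method has a parameter $K\in[1,\sqrt\kappa]$. Given $K$ and $\alpha$, set

$$r=\kappa/K^2,\qquad \lambda_j=2^j\mu K^2,\qquad J=\lceil\log_2r\rceil,\qquad m=\lceil4\alpha^{-1}\log(10^5r)\rceil.\tag{2}$$

> **Algorithm 2:** Accelerated Prefix Shuffling
>
> 1. Set $\tilde z_0=\tilde w_0$.
> 2. For $s=1,\dots,S$:
>    - Set $y_0=(K\tilde w_{s-1}+\tilde z_{s-1})/(K+1)$ and $\Phi_{-1}=P$.
>    - For $j=0,\dots,J$, set $\Phi_j=\Phi_{j-1}+\frac{\lambda_j}2\|\cdot-y_j\|^2$ and $y_{j+1}=\mathrm{Prefix}(\Phi_j,y_j,\lambda_j,\alpha,m)$.
>    - Set $\tilde w_s=y_{J+1}$, and compute $\nabla P(\tilde w_s)$ in one epoch.
>    - Set $\tilde z_s=\big(K\tilde z_{s-1}+\tilde w_s-\nabla P(\tilde w_s)/\mu\big)/(K+1)$.

Each call to Algorithm 1 is charged for its whole epoch, so an outer iteration takes at most $2J+3$ epochs. The gradient of $\Phi_j-P$ is determined by one scalar and one vector, so the memory is $O(d)$.

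The loop over $j$ converts accuracy in distance into a small gradient of $\Phi_0$. The exact gradient at $\tilde w_s$ can then drive the momentum. This is what produces the factor $1/K$ in the noise term of Theorem 3.2.

## 3 Theoretical Analysis for Accelerated Prefix Shuffling

We use the three assumptions of [20].

**Assumption 1 ($L$-smoothness).** Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2 ($\mu$-strong convexity).** $P$ is $\mu$-strongly convex. Its minimizer is denoted by $w_*$.

**Assumption 3 (Bounded variance).** $\frac1n\sum_i\|\nabla f_i(w)-\nabla P(w)\|^2\le\sigma^2$ for all $w$.

The Exact Mode needs Assumptions 1 and 2, and the Inexact Mode needs all three. The respective parameter conditions are

$$\alpha=10^{-6}r^{-2},\qquad n\ge10^4mr,\tag{E}$$

$$\alpha\le(6r)^{-1/2},\qquad n\ge m\min\{16r,\,2/\alpha\}.\tag{I}$$

Two lemmas serve both modes. All lemmas are proved in the Appendix.

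**Lemma 3.1.** *Let $\Phi=P+q$ be $\lambda$-strongly convex and $3r\lambda$-smooth, with minimizer $w^\circ$. Suppose that $r\ge1$, $L\le r\lambda$ and $\alpha m\ge1$. Then Algorithm 1 satisfies*

$$\mathbb E[\Phi(x_m)]-\Phi(w^\circ)\le2e^{-\alpha m/4}\big(\Phi(y)-\Phi(w^\circ)\big)+4\tau^2/\lambda,$$

*where $\tau^2=5\cdot10^{-6}\lambda^2\|y-w^\circ\|^2$ in Exact Mode under (E), and $\tau^2=4\alpha\sigma^2$ in Inexact Mode under (I).*

**Lemma 3.2.** *Let $U_s=P(\tilde w_s)-P_*+\frac\mu2\|\tilde z_s-w_*\|^2$. Algorithm 2 with parameters (2) satisfies*

$$\mathbb E[U_s]\le\frac K{K+1}\mathbb E[U_{s-1}]+\frac{\zeta^2}{2\mu K^2},$$

*where $\zeta=0$ in Exact Mode under (E), and $\zeta^2=2^{13}(J+1)^2\alpha\sigma^2$ in Inexact Mode under (I).*

### 3.1 Convergence analysis under Exact Mode

**Theorem 3.1 (Exact Mode).** *Under Assumptions 1 and 2 and condition (E), Algorithm 2 satisfies*

$$\mathbb E[P(\tilde w_S)]-P_*\le2\Delta e^{-S/(2K)}.$$

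*Proof.* Iterate Lemma 3.2, using $U_0\le2\Delta$ and $K/(K+1)\le e^{-1/(2K)}$. ∎

**Corollary 3.1.** *Under Assumptions 1 and 2, accuracy $\varepsilon$ is attainable in $\tilde O(1+\sqrt\kappa/n^{1/6})$ epochs.*

*Proof.* Let $\ell_0=2+\log_2\kappa$. Condition (E) holds if $n\ge C\ell_0\kappa^3/K^6$, for an absolute constant $C$. Take the least $K\ge1$ with this property.

If $K\le\sqrt\kappa$, apply Theorem 3.1 with $S=\lceil2K\log(4\Delta/\varepsilon)\rceil$. Otherwise use Nesterov's method, which needs $O(\sqrt\kappa\log(2\Delta/\varepsilon))=\tilde O(K)$ full gradients [19]. ∎

### 3.2 Convergence analysis under Inexact Mode

**Theorem 3.2 (Inexact Mode).** *Under Assumptions 1–3 and condition (I), Algorithm 2 satisfies*

$$\mathbb E[P(\tilde w_S)]-P_*\le2\Delta e^{-S/(2K)}+\frac{2^{13}(J+1)^2\alpha\sigma^2}{\mu K}.$$

*Proof.* Iterate Lemma 3.2. The additive terms sum to at most $(K+1)\zeta^2/(2\mu K^2)\le\zeta^2/(\mu K)$. ∎

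Combining the two modes gives our main upper bound.

**Corollary 3.2.** *Under Assumptions 1–3 and Random Reshuffling, accuracy $\varepsilon$ is attainable in $\tilde O(1+\mathcal K)$ epochs, that is, with total complexity*

$$\tilde O\big(n+\min\{N\sqrt n,\ (n^2\kappa N)^{1/3},\ n^{5/6}\sqrt\kappa\}\big).$$

*Moreover, let $m=\lceil128N\log(4\Delta/\varepsilon)\rceil$. If $n\ge m\min\{16\kappa,64N\}$, then $m$ visits suffice. In particular, the total complexity is $\tilde O(N\min\{\kappa,N\})$ for every $n$.*

*Proof.* Choose $1/\alpha=2^{14}\ell_0^2N/K$, with $\ell_0$ as above. Since $J+1\le\ell_0$, the last term of Theorem 3.2 is at most $\varepsilon/2$. Since $N\ge\sqrt\kappa$, we have $\alpha\le(6r)^{-1/2}$. The rest of (I) holds if

$$n\ge C\ell_0^5\,\frac NK\min\Big\{\frac\kappa{K^2},\frac NK\Big\}.$$

The least such $K\ge1$ is $\tilde O(1+\min\{(\kappa N/n)^{1/3},N/\sqrt n\})$. Choose $S$, or use Nesterov's method if $K>\sqrt\kappa$, as in Corollary 3.1. Taking the better mode proves the first claim.

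For the second claim, apply Lemma 3.1 in Inexact Mode with $\Phi=P$, $\lambda=\mu$, $r=\kappa$ and $\alpha=1/(32N)$. Both terms of its bound are at most $\varepsilon/2$.

If $n<m\min\{16\kappa,64N\}$, substituting this into the first claim gives $\tilde O(N\min\{\kappa,N\})$. ∎

### 3.3 Lower bound for shuffling methods

**Definition 3.1.** A *linear-span shuffling method with $Q$ queries per visit* starts at $0$ and visits each component once per epoch. At a visit, it submits at most $Q$ points simultaneously and receives the values and gradients of that component. Each submitted point lies in the span of the gradients from earlier visits. The output lies in the span of all received gradients. The orders and coefficients may be random and adaptive.

This class contains shuffling SGD, SVRG and SARAH, the Exact Mode of [20], and Algorithms 1 and 2. In what follows, $A\lesssim B$ means $A\le C\log^C(nQE)\,B$ for an absolute constant $C$, with $E=1$ in Lemma 3.3. The threshold $n_0$ is also an absolute constant.

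The first lemma gives a convex function that vanishes on a ray which cannot be approached within one epoch.

**Lemma 3.3.** *Let $n\ge n_0$ and $\sqrt n\le k\le n^{2/3}$. There are positively 2-homogeneous functions $G_1,\dots,G_n$ on a Euclidean space with a distinguished coordinate $s=\langle e,y\rangle$, with mean $G$, such that the following hold.*

*(a) Each $\nabla G_i$ has Lipschitz constant $\lesssim n/k$, and $\frac1n\sum_i\|\nabla G_i(y)\|^2\lesssim k\|y\|^2$.*

*(b) $G$ is convex and nonnegative, with smoothness constant $\lesssim1$. It vanishes at a point $y_*$ with $s=1$ and $R:=\|y_*\|\lesssim1$.*

*(c) Let $\pi$ be any permutation and $\mathcal V_0=\mathbb Re$. Let $\mathcal V_t$ be spanned by $\mathcal V_{t-1}$ and the gradients of $G_{\pi^t}$ at any $Q$ points of $\mathcal V_{t-1}$. Then $G(y)\ge s^2$ on $\mathcal V_n$.*

The second lemma chains $E$ copies of this function. Its variance bound holds on the whole space and depends only logarithmically on $E$.

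**Lemma 3.4.** *For $n,k$ as above and every integer $E\ge1$, there are functions $g_1,\dots,g_n$ with convex mean $g$, and a number $\nu>0$ with $1/\nu\lesssim E^2$, such that the following hold.*

*(a) Each $\nabla g_i$ has Lipschitz constant $\lesssim n/k$, and $\frac1n\sum_i\|\nabla g_i-\nabla g\|^2\lesssim k$ everywhere. Also $\|\nabla g(0)\|=1$.*

*(b) After $E$ epochs on the components $g_i+\nu\|\cdot\|^2$, every method of Definition 3.1 has optimality gap at least $E$.*

**Theorem 3.3 (Lower bound).** *There is an absolute constant $C$ with the following property. Let $n\ge n_0$, $Q\ge1$, $L\ge\mu>0$, $\sigma>0$ and $\ell=C\log^C(nQ\kappa)$. For every integer $1\le E\le\sqrt\kappa/(\ell n^{1/6})$, there is an instance satisfying Assumptions 1–3 on which the output $w$ of every method of Definition 3.1 after $E$ epochs surely satisfies*

$$P(w)-P_*\ge\frac{\sigma^2}{\ell\mu}\min\Big\{\frac1{\sqrt n\,E},\ \frac\kappa{nE^3}\Big\}.$$

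*Proof.* Since $E\le\sqrt\kappa$, one number $\ell_1=C_1\log^{C_1}(nQ\kappa)\ge1$ bounds all the factors hidden in Lemma 3.4. Choose $C$ so that $\ell\ge2\ell_1^4$, and set

$$k=\max\{\sqrt n,\ 2\ell_1^2nE^2/\kappa\}.$$

The hypothesis on $E$ gives $k\le n^{2/3}$ and $\kappa\ge2$. Define

$$f_i(w)=\frac{\mu\delta^2}{2\nu}\,g_i(w/\delta)+\frac\mu2\|w\|^2,\qquad\text{where}\quad\Big(\frac{\mu\delta}{2\nu}\Big)^2\ell_1k=\sigma^2.$$

Assumptions 2 and 3 hold by construction. The smoothness constant is at most $\mu\ell_1^2E^2n/k+\mu\le L$. Rescaling preserves spans, so Lemma 3.4(b) gives

$$P(w)-P_*\ge\frac{\mu\delta^2E}{2\nu}=\frac{2\nu\sigma^2E}{\mu\ell_1k}\ge\frac{\sigma^2}{\mu\ell_1^2kE}.\tag{3}$$

Substituting $k$ completes the proof. ∎

**Corollary 3.3.** *Let $n\ge n_0$, $\sigma^2/(\mu\varepsilon)\ge\sqrt\kappa$ and $\mathcal K\ge2\ell$. In the worst case, every method of Definition 3.1 needs more than $\lfloor\mathcal K/(2\ell)\rfloor$ epochs to reach accuracy $\varepsilon$.*

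*Proof.* For $E=\lfloor\mathcal K/(2\ell)\rfloor$, Theorem 3.3 applies and its bound is at least $2\varepsilon$. ∎

The factor $\log(\Delta/\varepsilon)$ in Corollary 3.2 hides no polynomial gap. Decreasing $\delta$ preserves all three assumptions, so we may arrange $\mu\delta^2E/(2\nu)=2\varepsilon$ in (3). Then $\Delta\le\|\nabla P(0)\|^2/(2\mu)\lesssim E\varepsilon$.

Consequently, for $\sigma^2/(\mu\varepsilon)\ge\sqrt\kappa$ and $2\le Q\le\mathrm{poly}(n)$, the optimal number of epochs is $\tilde\Theta(1+\mathcal K)$.

## 4 Conclusion and Future Work

Under the assumptions of [20], the cost of shuffling passes through three regimes as the target accuracy increases: $N\sqrt n$, $(n^2\kappa N)^{1/3}$ and $n^{5/6}\sqrt\kappa$. Whenever these terms dominate $n$, each is polynomially below the earlier shuffling bounds and polynomially above the cost of independent sampling.

The lower bound has limits. It uses non-convex components and a very large dimension. It assumes linear spans and simultaneous queries within a visit. We do not claim optimality for $\sigma^2/(\mu\varepsilon)<\sqrt\kappa$. Removing these restrictions, and finding the rate under a single shuffle, are natural next problems. Our constants are not tuned for practical use.

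## A Appendix

### A.1 Proofs for the upper bounds

**Proof of Lemma 3.1.** Put $V_t=\Phi(x_t)-\Phi(w^\circ)+\frac\lambda2\|z_t-w^\circ\|^2$. Fix $t$, and write $x=x_{t-1}$, $z=z_{t-1}$, $p=p_t$ and $v=v_t$. Let

$$\delta=v-\nabla\Phi(p),\qquad \bar z=(1-\alpha)z+\alpha p,\qquad \eta=\alpha^2/\lambda.$$

In both modes $3r\lambda\eta\le1/2$. Hence

$$\Phi(x_t)\le\Phi(p)-\eta\langle v-\delta,v\rangle+\tfrac\eta4\|v\|^2,$$

$$\tfrac\lambda2\|z_t-w^\circ\|^2=\tfrac\lambda2\|\bar z-w^\circ\|^2-\alpha\langle v,\bar z-w^\circ\rangle+\tfrac\eta2\|v\|^2.$$

The terms containing $\eta$ sum to $\eta\langle\delta,v\rangle-\frac\eta4\|v\|^2\le\eta\|\delta\|^2$. Since $\alpha(\bar z-w^\circ)=\alpha(p-w^\circ)+(1-\alpha)(p-x)$, strong convexity gives

$$-\alpha\langle\nabla\Phi(p),\bar z-w^\circ\rangle\le\alpha\Phi(w^\circ)+(1-\alpha)\Phi(x)-\Phi(p)-\tfrac{\alpha\lambda}2\|p-w^\circ\|^2.$$

Using also $\|\bar z-w^\circ\|^2\le(1-\alpha)\|z-w^\circ\|^2+\alpha\|p-w^\circ\|^2$, we obtain

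$$V_t\le(1-\alpha)V_{t-1}-\alpha\langle\delta,\bar z-w^\circ\rangle+\eta\|\delta\|^2.$$

Let $\mathbb E_t$ condition on $\pi^1,\dots,\pi^{t-1}$, and let $B=\mathbb E_t\delta$. Both $\bar z$ and $p$ are convex combinations of $x$ and $z$, so their squared distances to $w^\circ$ are at most $2V_{t-1}/\lambda$. Young's inequality yields

$$\mathbb E_tV_t\le(1-\tfrac\alpha2)V_{t-1}+\tfrac\alpha\lambda\big(\|B\|^2+\alpha\mathbb E_t\|\delta\|^2\big).$$

It therefore suffices to prove

$$\mathbb E\big[\|B\|^2+\alpha\|\delta\|^2\big]\le\tfrac{\lambda^2}8\mathbb E\|p-w^\circ\|^2+\tau^2.\tag{4}$$

Indeed, (4) gives $\mathbb EV_t\le(1-\alpha/4)\mathbb EV_{t-1}+\alpha\tau^2/\lambda$, and $V_0\le2(\Phi(y)-\Phi(w^\circ))$.

Let $h_i=f_i-P$. These functions are $2L$-smooth and sum to zero. Given the past, $\pi^t$ is uniform on at least $n/2$ unvisited indices. A sum of the $\nabla h_i$ over those indices is the negative of the sum over the visited ones.

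*Exact Mode.* Here $\delta=\nabla h_{\pi^t}(p)-\nabla h_{\pi^t}(y)$. Thus $\|B\|\le(4mL/n)\|p-y\|$ and $\mathbb E_t\|\delta\|^2\le2L^2\|p-y\|^2$. By (E), the left side of (4) is at most

$$(16m^2/n^2+2\alpha)L^2\,\mathbb E\|p-y\|^2\le5\cdot10^{-6}\lambda^2\big(\mathbb E\|p-w^\circ\|^2+\|y-w^\circ\|^2\big).$$

*Inexact Mode.* Here $\mathbb E_t\|\delta\|^2\le2\sigma^2$ and $\|B\|\le\frac2n\|\sum_{l<t}\nabla h_{\pi^l}(p)\|$.

If $n\ge2m/\alpha$, Cauchy–Schwarz gives $\|B\|^2\le4m\sigma^2/n\le2\alpha\sigma^2$.

If $n\ge16mr$, we compare with the fixed point $w^\circ$. Distinct draws from the zero-sum family $\{\nabla h_i(w^\circ)\}$ have nonpositive expected inner product, so $\mathbb E\|\sum_{l<t}\nabla h_{\pi^l}(w^\circ)\|^2\le m\sigma^2$. Therefore

$$\mathbb E\|B\|^2\le\frac{8m\sigma^2}{n^2}+\frac{32m^2L^2}{n^2}\mathbb E\|p-w^\circ\|^2\le2\alpha\sigma^2+\frac{\lambda^2}8\mathbb E\|p-w^\circ\|^2.$$

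In all cases (4) holds. ∎

**Proof of Lemma 3.2.** Condition on everything before outer iteration $s$, and write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. Let $w=\tilde w_s$, $w_j^\circ=\arg\min\Phi_j$ and $e_j=\|y_{j+1}-w_j^\circ\|$. Let $\tau_0=0$ in Exact Mode and $\tau_0=2\sigma\sqrt\alpha$ in Inexact Mode.

The function $\Phi_j$ is $\lambda_j$-strongly convex and $(L+2\lambda_j)$-smooth, and $L\le r\lambda_j$. Lemma 3.1 and the choice of $m$ give

$$\|e_j\|_{L^2}\le\tfrac1{100}\|y_j-w_j^\circ\|_{L^2}+3\tau_0/\lambda_j.$$

For $j\ge1$, the inequality $\Phi_j(w_j^\circ)\le\Phi_j(w_{j-1}^\circ)$ implies $\|y_j-w_j^\circ\|\le e_{j-1}$. Summing over $j$,

$$0.98\sum_{j=0}^J\lambda_j\|e_j\|_{L^2}\le\tfrac{\lambda_0}{100}\|y_0-w_0^\circ\|+3(J+1)\tau_0.\tag{5}$$

We also have $\|y_{j+1}-y_j\|\le e_j+e_{j-1}$ and $L\le\lambda_J$. Since $\nabla\Phi_0(w)=\nabla\Phi_J(w)-\sum_{j=1}^J\lambda_j(w-y_j)$,

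$$\|\nabla\Phi_0(w)\|\le3\lambda_Je_J+\sum_{l=1}^J2\lambda_l(e_l+e_{l-1})\le9\sum_{j=0}^J\lambda_je_j.$$

Combine this with (5) and with $\|y_0-w_0^\circ\|\le\|w-y_0\|+\|\nabla\Phi_0(w)\|/\lambda_0$. The result is

$$\|\nabla\Phi_0(w)\|_{L^2}\le\tfrac{\lambda_0}9\|w-y_0\|_{L^2}+32(J+1)\tau_0.$$

Hence $\mathbb E\|\nabla\Phi_0(w)\|^2\le\lambda_0^2\mathbb E\|w-y_0\|^2+\zeta^2$. With $g=\nabla P(w)$, expanding $\nabla\Phi_0(w)=g+\lambda_0(w-y_0)$ gives

$$2\lambda_0\mathbb E\langle g,w-y_0\rangle\le\zeta^2-\mathbb E\|g\|^2.\tag{6}$$

Let $\beta=1/K$. Strong convexity gives

$$(1+\beta)(P(w)-P_*)-(P(\tilde w_{s-1})-P_*)\le\langle g,w-\tilde w_{s-1}\rangle+\beta\langle g,w-w_*\rangle-\tfrac{\beta\mu}2\|w-w_*\|^2.$$

The point $\tilde z_s$ minimizes $\beta\langle g,z\rangle+\frac{\beta\mu}2\|z-w\|^2+\frac\mu2\|z-\tilde z_{s-1}\|^2$. The value of this quadratic at $w_*$ exceeds its minimum by $\frac{(1+\beta)\mu}2\|\tilde z_s-w_*\|^2$. Adding the two relations,

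$$\begin{aligned}(1+\beta)U_s-U_{s-1}&\le\langle g,w-\tilde w_{s-1}\rangle+\beta\langle g,w-\tilde z_s\rangle-\tfrac\mu2\|\tilde z_s-\tilde z_{s-1}\|^2\\&\le(1+\beta)\langle g,w-y_0\rangle+\tfrac{\beta^2}{2\mu}\|g\|^2.\end{aligned}$$

Since $\beta^2/\mu=1/\lambda_0$, inequality (6) bounds the expectation of the right side by $(1+\beta)\zeta^2/(2\lambda_0)$. ∎

### A.2 Proof of Lemma 3.3

The notation in this subsection and the next is local. The plan is as follows. To make progress, a method must combine gradients from about $k$ components. The oracle then adds a tiny label identifying those components. Tensor powers enlarge the label, and only the labelled components can remove it. They have already been visited.

We use two elementary facts.

- A $C^1$ function with bounded Hessian outside finitely many proper subspaces has a Lipschitz gradient, with the same bound.
- If $\Xi$ and its first two derivatives are bounded by $B$ on the unit sphere, then $\|p\|^2\Xi(p/\|p\|)$ has an $O(B)$-Lipschitz gradient, in any dimension.

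All 2-homogeneous functions below are set to zero at the origin, where their gradients vanish.

**Step 1: Variables.** Let $\mathcal H_0$ have an orthonormal basis consisting of $u_0$ and one vector $e_S$ for each $S\subseteq[n]$ with $|S|\ge k/400$. Put $\mathcal H_{h+1}=\mathcal H_h^{\otimes3}$ and $u_{h+1}=u_h^{\otimes3}$. The variable is

$$y=(s,x,X_0,\dots,X_H)\in\mathbb R\times\mathbb R^n\times\mathcal H_0\times\dots\times\mathcal H_H,$$

with $H$ fixed in Step 6. Write $X_h=b_hu_h+z_h$ with $z_h\perp u_h$.

In $\mathbb R^n$, let $u=\mathbf 1/\sqrt n$, $\eta=\sqrt{n/k}$ and $M=I+(\eta-1)uu^\top$. Let $v_1,\dots,v_n$ be the columns of $M$. Set

$$a=M^{-1}x,\qquad \xi=\langle u,x\rangle,\qquad \rho=\frac{\sqrt n}{\eta-1/\eta}\le2\sqrt k,\qquad \gamma=\frac1{\eta^2-1}.$$

Since $M^{-1}=M-(\eta-1/\eta)uu^\top$, we have

$$\nabla a_i=v_i-\frac u\rho,\qquad \|a\|\le\|x\|,\qquad \sum_ia_i=\sqrt k\,\xi,\qquad \frac\rho n\sum_ia_i=\gamma\xi.\tag{7}$$

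**Step 2: A convex function of $p=(s,x,X_0)$.** Let $r=\|p\|$ and $t=\xi/r$. Let $Z$ be a random variable of mean 1 with a smooth density supported in $[3/4,5/4]$, and put $\varphi(t)=\mathbb E(Z-3t)_+$. Let $\chi_0$ be a smooth $[0,1]$-valued function, equal to 0 for $t\le1/8$ and to 1 for $t\ge1/5$. Define

$$\Theta(p)=C_0r^2\varphi(t)^2+\chi_0(t)\big(\|x-su\|^2+\|X_0-\xi u_0\|^2\big).$$

The function $r\varphi(t)=\mathbb E(Zr-3\xi)_+$ is convex and nonnegative, so its square is convex. For $t<1/4$ that square is $(r-3\xi)^2$. Its Hessian form in a direction $d=cp/r+d'$, with $d'\perp p$, is

$$2\big(c(1-3t)-3\langle u,d'\rangle\big)^2+2(1-3t)\|d'\|^2\ge\|d\|^2/578.$$

The second term of $\Theta$ has bounded Hessian, and it is a convex quadratic where $t>1/5$. Thus $\Theta$ is convex for a large absolute constant $C_0\ge7$. Moreover,

$$\Theta(1,u,u_0)=0,\qquad \Theta(p)\ge\tfrac12(s-b_0)^2.\tag{8}$$

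For the inequality, use the second term when $t\ge1/5$, and $\varphi\ge2/5$ otherwise.

Expanding the squares gives $\Theta=r^2A(t)-rB(t)(s+b_0)$, where $A=C_0\varphi^2+(1+t^2)\chi_0$ and $B=2t\chi_0$. Define

$$\tilde A(t)=\int_0^1A(t\tau^\gamma)\,d\tau,\qquad \tilde B(t)=\int_0^1B(t\tau^\gamma)\,d\tau,\qquad F=r^2\tilde A(t)-r\tilde B(t)(s+b_0).$$

On $[-1,1]$, the functions $\tilde A,\tilde B$ and their first three derivatives are bounded by absolute constants. Also $\tilde B=0$ for $t\le1/8$.

From now on, partial derivatives treat $r,\xi,a,s,X_0$ as independent variables. Integrating $\frac d{d\tau}[\tau A(t\tau^\gamma)]$ gives $\tilde A+\gamma t\tilde A'=A$, and likewise for $B$. Hence

$$F+\gamma\xi\,\partial_\xi F=\Theta.\tag{9}$$

**Step 3: Labels.** Let $\chi_1$ be a smooth $[0,1]$-valued function, equal to 0 on $[-1/8,1/8]$ and to 1 outside $(-1/4,1/4)$. For $\hat a=a/r$ and $j=1,\dots,n+1$, put

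$$S_j=\{l:n^2\hat a_l>j\},\qquad q_j=\prod_{l=1}^n\chi_1(n^2\hat a_l-j),\qquad \bar q_j=\frac{q_j}{\sum_{j'}q_{j'}}.$$

Each $l$ contributes a factor different from 1 to at most one $q_j$. So some $q_j$ equals 1, and the denominator is at least 1. Near any point, either $S_j$ is constant or $q_j$ vanishes identically.

If $t>1/10$, then (7) gives $\sqrt k/10<\sum_l\hat a_l\le\sqrt{|S_j|}+2$. For $n\ge n_0$ this implies $|S_j|\ge k/400$. On this region we may therefore define

$$c=\sum_j\bar q_j\,(u_0+\theta e_{S_j}),\qquad \omega_i^0=\sum_j\bar q_j\,\frac{n\,\mathbf 1[i\in S_j]}{|S_j|},$$

with $\theta>0$ chosen in Step 4. Both are smooth functions of $\hat a$, and $\frac1n\sum_i\omega_i^0=1$. The derivatives of $(c-u_0)/\theta$ and $\omega_i^0$ of orders 0 to 3 have norm $n^{O(1)}$.

Near a point with $a_l=0$, no $S_j$ contains $l$, the vector $c$ does not depend on $a_l$, and $\omega_l^0$ vanishes.

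**Step 4: Splitting $\Theta$ into components.** Let

$$T=-r\tilde B(t)\langle c-u_0,X_0\rangle,\qquad \hat F=F+T,\qquad \mathcal D=\rho\,\partial_\xi-\sum_l\partial_{a_l}.$$

The function $T$ vanishes for $t\le1/8$. We extend it, and its products below, by zero. Define

$$\Theta_i=\hat F+a_i\,\mathcal D\hat F-\omega_i^0\Big(T+\frac{\gamma\xi}\rho\,\mathcal DT\Big).$$

By (7) and (9), $\frac1n\sum_i\Theta_i=\Theta$. Each $\Theta_i$ is 2-homogeneous. The part $F+a_i\mathcal DF$ has Hessian $O(\sqrt k)$, and the rest has Hessian at most $\theta n^{C_2}$ for an absolute constant $C_2$. We fix $\theta=n^{-C_2}$, so that $\Theta_i$ is $O(\sqrt k)$-smooth.

Suppose that $a_i=0$. Then the last term of $\Theta_i$ vanishes nearby. By (7), the chain rule gives $u$ the coefficient

$$\partial_\xi\hat F-\frac1\rho\sum_l\partial_{a_l}\hat F-\frac1\rho\mathcal D\hat F=0.$$

What remains is

$$\nabla\Theta_i=(\partial_r\hat F)\frac pr+(\partial_s\hat F)\,e+\sum_{l:\,a_l\ne0}(\partial_{a_l}\hat F)\,v_l+(\mathcal D\hat F)\,v_i-r\tilde B(t)\,c.\tag{10}$$

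**Step 5: Enlarging the labels.** Fix $h<H$, and write $X=X_h$ and $Y=X_{h+1}$. In an orthonormal basis of $\mathcal H_h$, with summation over repeated indices, define

$$\Gamma(X,Y)=\frac{Y_{abc}X_aX_bX_c+X_aY_{abc}Y_{bde}Y_{cde}}{\|X\|^2+\|Y\|^2}.$$

This does not depend on the basis. By Cauchy–Schwarz, each term of the numerator comes from a 4-linear form of norm at most 1. So $\Gamma$ is $O(1)$-smooth. For every subspace $V\subseteq\mathcal H_h$,

$$(X,Y)\in V\times V^{\otimes3}\quad\Longrightarrow\quad\nabla\Gamma(X,Y)\in V\times V^{\otimes3}.\tag{11}$$

To see this, use a basis adapted to $V$. Every index occurs in two different factors. Differentiating in an entry with an index outside $V$ thus leaves a factor equal to zero.

On the plane $z:=(z_h,z_{h+1})=0$ we have $\Gamma=b_hb_{h+1}$. By (11) with $V=\mathbb Ru_h$, the gradient of $\Gamma$ there is tangent to the plane. Hence $D=b_hb_{h+1}-\Gamma$ satisfies

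$$|D|\le C\|z\|^2,\qquad \|\nabla D\|\le C\|z\|,\qquad \|\nabla^2D\|\le C.\tag{12}$$

The product basis of each $\mathcal H_h$ consists of words in the letters $u_0$ and $e_S$. Label every word other than $u_h$ by the set $S$ in its first letter different from $u_0$. Let $W_i$ be the diagonal operator on $z$ whose entry on a word labelled $S$ is $n\mathbf 1[i\in S]/|S|$. Then

$$\frac1n\sum_iW_i=I,\qquad \|W_i\|\le\frac{400n}k,\qquad \frac1n\sum_iW_i^2\preceq\frac{400n}kI.$$

Put $\omega_i=\langle z,W_iz\rangle/\|z\|^2$, with $\omega_iD=0$ at $z=0$, and define

$$\Lambda_{h,i}=\|X\|^2+\|Y\|^2-2\Gamma-2\omega_iD.$$

Its mean over $i$ is the convex quadratic $(b_h-b_{h+1})^2+\|z_h\|^2+\|z_{h+1}\|^2$.

We have $|\omega_i|\le\|W_iz\|/\|z\|$, $\|\nabla\omega_i\|\le2\|W_iz\|/\|z\|^2$ and $\|\nabla^2\omega_i\|\le C\|W_i\|/\|z\|^2$. With (12), these show that $\omega_iD$ is $C^1$ and $O(n/k)$-smooth, and that

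$$\|\nabla(\omega_iD)\|\le C\|W_iz\|.\tag{13}$$

In particular, $\frac1n\sum_i\|\nabla(\omega_iD)\|^2\le C(n/k)\|z\|^2$.

**Step 6: Conclusion.** Set

$$H=\big\lceil\log_3\big(n(n+1)Q/\theta^2\big)\big\rceil=O(\log(nQ)),\qquad G_i=2(H+2)\Big(\Theta_i+\sum_{h<H}\Lambda_{h,i}\Big).$$

Part (a) follows from Steps 4 and 5, because $\sqrt k\le n/k\le k$. Part (b) holds with $y_*=(1,u,u_0,\dots,u_H)$.

For (c), let $I$ be the set of indices visited so far. We claim that there is a family $\mathcal L$ of at most $(n+1)Q|I|$ subsets of $I$ such that the current span lies in

$$\mathbb R\times\operatorname{span}\{v_l:l\in I\}\times V\times V^{\otimes3}\times\dots\times V^{\otimes3^H},\qquad V=\operatorname{span}\{u_0+\theta e_S:S\in\mathcal L\}.$$

This holds initially. Consider a query in this space to a component $i\notin I$.

- We have $a_i=0$. By (10), $\nabla\Theta_i$ introduces only $v_i$ and at most $n+1$ vectors $u_0+\theta e_{S_j}$, each with $S_j\subseteq I$.
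- Every word present has its label inside $I$, so $W_iz=0$. By (11) and (13), each $\nabla\Lambda_{h,i}$ stays in the space.

The claim follows by induction.

A vector $X=\sum_Sc_S(u_0+\theta e_S)$ in $V$ satisfies $\|X\|^2\ge\langle u_0,X\rangle^2(1+\theta^2/|\mathcal L|)$. The projection of $u_H$ onto $V^{\otimes3^H}$ therefore has squared norm at most $(1+\theta^2/|\mathcal L|)^{-3^H}\le1/2$. If $\mathcal L$ is empty, that projection is zero.

Thus $b_H^2\le\|z_H\|^2$ on $\mathcal V_n$. By (8) and Cauchy–Schwarz,

$$G(y)\ge(H+2)\Big((s-b_0)^2+\sum_{h<H}(b_h-b_{h+1})^2+b_H^2\Big)\ge s^2.\qquad∎$$

### A.3 Proof of Lemma 3.4

**Step 1: A radial wall.** Fix a smooth $[0,1]$-valued function $\chi$, equal to 1 on $(-\infty,2]$ and to 0 on $[3,\infty)$. Fix a smooth convex nondecreasing function $W$ that vanishes on $(-\infty,1]$, is affine on $[4,\infty)$, and satisfies $W,W',W''\ge1$ on $[2,3]$. For $R,B\ge1$, define

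$$(\mathcal W_{R,B}\phi)(y)=\chi(\|y\|/R)\,\phi(y)+C_3BR\,W(\|y\|/R).$$

Suppose that $\phi$ is convex with Lipschitz gradient, that $\phi(0)=0$, and that $\|\nabla\phi\|\le B$ on the ball of radius $3R$. Then $\mathcal W_{R,B}\phi$ is convex for a large absolute constant $C_3\ge1$.

Indeed, only the annulus $2R\le\|y\|\le3R$ needs checking. There, almost everywhere, the Hessian of the first term is $\chi\nabla^2\phi+O(B/R)$. The Hessian of the second term is at least $C_3B/(3R)$ times the identity.

**Step 2: Bounding the gradients of one block.** Take $G_i$ and $R$ from Lemma 3.3, and a number $B\lesssim1$ that is valid for $G$ in Step 1. Let $\psi_i=\mathcal W_{R,B}G_i$. Their mean $\psi$ is convex and nonnegative. For $\|y\|\ge4R$, every $\psi_i$ equals $M_1\|y\|-M_2$, where $0\le M_1,M_2\lesssim1$.

With $\tau=1+s$, define

$$\Psi_i(y)=\begin{cases}\tau\,\psi_i(y/\tau),&\tau>0,\\ M_1\|y\|-M_2\tau,&\tau\le0.\end{cases}$$

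The two expressions agree when $0<\tau\le\|y\|/(4R)$. The mean $\Psi$ is nonnegative. It is also convex, since locally it is either a perspective of $\psi$ or a multiple of the norm plus an affine function. It vanishes on the ray $\{Ay_*:A\ge0\}$.

Since $1\le\tau+\|y\|$, we have $\tau\ge1/(5R)$ where $\|y\|\le4R\tau$, and $\|y\|\ge4/5$ elsewhere. In the first region, with $\hat y=y/\tau$,

$$\nabla\Psi_i=\nabla\psi_i(\hat y)+\big(\psi_i(\hat y)-\langle\nabla\psi_i(\hat y),\hat y\rangle\big)e,$$

$$\nabla^2\Psi_i=\tau^{-1}(I-\hat ye^\top)^\top\,\nabla^2\psi_i(\hat y)\,(I-\hat ye^\top).$$

Thus the gradient and Hessian of $\Psi$ are $\lesssim1$ everywhere. The differences $d_i=\Psi_i-\Psi$ vanish at the origin and outside the first region. By Lemma 3.3(a), with $m(y)=\min\{1,\|y\|\}$,

$$\|\nabla^2d_i\|\lesssim\frac nk,\qquad \|\nabla d_i\|\lesssim\frac nk\,m(y),\qquad \Big(\frac1n\sum_i\|\nabla d_i\|^2\Big)^{1/2}\lesssim\sqrt k\,m(y).\tag{14}$$

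Integrating from the origin, the values $d_i$ obey the last two bounds with an extra factor $\|y\|$.

We record two more properties. First, $\nabla\Psi_i(y)$ is a combination of $e$, $y$ and at most one gradient of $G_i$, taken at a multiple of $y$. Second, on the space $\mathcal V_n$ of Lemma 3.3(c),

$$\Psi(y)\ge s-1.\tag{15}$$

For $s<0$ this follows from $\Psi\ge0$. For $s\ge0$ we have $\psi(\hat y)\ge(s/\tau)^2$: use Lemma 3.3(c) if $\|\hat y\|\le2R$, and $\psi\ge1$ otherwise. Hence $\Psi(y)\ge s^2/(1+s)\ge s-1$.

**Step 3: The chain.** Let $w=(y_1,\dots,y_{E+1})$, and let $s_j$ be the distinguished coordinate of $y_j$. Let $h(t)=\int_0^{t_+}\min\{1,u\}\,du$. This function is convex, vanishes for $t\le0$, and satisfies $0\le h'\le1$ and $h(t)\ge t-1/2$. Define

$$g^0(w)=-s_1+\sum_{j=1}^E\Big[\Psi(y_j)+h\big(s_j-s_{j+1}-1-\Psi(y_j)\big)\Big].$$

The map $(a,b)\mapsto a+h(b-a)$ is convex and nondecreasing in $a$, so $g^0$ is convex. Each block occurs in at most two brackets. Hence $\|\nabla^2g^0\|\lesssim1$ and $\|\nabla g^0\|\le B'$, where $1\le B'\lesssim\sqrt E$.

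Adding all the $d_i(y_j)$ with unit weights could multiply the variance by $E$. Instead, set

$$\Sigma_j=1+\sum_{l\ge j}\|y_l\|^2,\qquad \beta_j=\frac{1+\|y_j\|^2}{\Sigma_j},\qquad Z_i(w)=\sum_{j=1}^E\beta_j\,d_i(y_j).$$

Finally, define

$$A=5E,\qquad R'=AR\sqrt{E+1},\qquad \nu=\frac A{2R'^2},\qquad g_i=\mathcal W_{R',B'}(g^0+Z_i).$$

The $Z_i$ sum to zero, so $g=\mathcal W_{R',B'}g^0$ is convex. Its smoothness constant is $\lesssim1$, because $B'/R'\lesssim1$. Also $\|\nabla g(0)\|=1$ and $1/\nu=10R^2E(E+1)\lesssim E^2$.

**Step 4: Proof of (a).** On the ball $\|w\|\le3R'$, with $\Sigma_{E+2}=1$,

$$\sum_j\frac{\|y_j\|^2}{\Sigma_j}\le\sum_j\log\frac{\Sigma_j}{\Sigma_{j+1}}=\log\Sigma_1\lesssim1.\tag{16}$$

Direct differentiation gives $\|\nabla\beta_j\|\le4\sqrt{1+\|y_j\|^2}/\Sigma_j$ and $\|\nabla^2\beta_j\|\le C/\Sigma_j$. Write $m_j=m(y_j)$. Each of the four quantities

$$\beta_j^2m_j^2,\qquad m_j\|y_j\|\,\|\nabla\beta_j\|,\qquad m_j^2\|\nabla\beta_j\|^2,\qquad m_j\|y_j\|\,\|\nabla^2\beta_j\|$$

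is then at most $C\|y_j\|^2/\Sigma_j$. By (16), their sums over $j$ are $\lesssim1$.

Abbreviate $d_{ij}=d_i(y_j)$. The vectors $\nabla d_{ij}$ lie in mutually orthogonal blocks, so

$$\|\nabla Z_i\|\le\Big(\sum_j\beta_j^2\|\nabla d_{ij}\|^2\Big)^{1/2}+\sum_j|d_{ij}|\,\|\nabla\beta_j\|,$$

$$\|\nabla^2Z_i\|\le\max_j\|\nabla^2d_{ij}\|+2\Big(\sum_j\|\nabla d_{ij}\|^2\|\nabla\beta_j\|^2\Big)^{1/2}+\sum_j|d_{ij}|\,\|\nabla^2\beta_j\|.$$

By (14), both are $\lesssim n/k$ on the ball. By Minkowski's inequality, the root mean square of $\|\nabla Z_i\|$ over $i$ is $\lesssim\sqrt k$ there. Since $Z_i(0)=0$, the values $Z_i$ obey the gradient bounds with an extra factor $3R'$.

The same gradient and Hessian bounds therefore hold everywhere for $g_i-g=\chi(\|w\|/R')Z_i$. This proves (a).

**Step 5: Proof of (b).** We show by induction that, through epoch $j\le E$, all received gradients vanish in the blocks $y_l$ with $l>j$. Within epoch $j$, we also show that their components in block $j$ lie in subspaces $\mathcal V_t$ as in Lemma 3.3(c).

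Block $j$ is zero when epoch $j$ begins. Consider a query at a visit to component $i$ during that epoch. The contributions to its gradient are as follows.

- The wall, the derivative of its cutoff, and the regularizer contribute multiples of the query.
- For $l>j$ we have $y_l=0$ and $s_{l+1}=0$. So bracket $l$ and $\beta_ld_i(y_l)$ have zero gradient.
- The term $-s_1$ and the terms with index $l<j$ contribute only multiples of $e$ and $y_j$ in block $j$, and nothing in later blocks.
- In bracket $j$, the argument of $h$ is nonpositive, by (15) and $s_{j+1}=0$. So $h'$ vanishes there. Also $\beta_j=1$ and $\nabla\beta_j=0$. The terms with index $j$ thus contribute only a multiple of $\nabla\Psi_i(y_j)$, in block $j$.

By Step 2, each query adds at most one gradient of $G_i$, taken at a point of $\mathcal V_{t-1}$. This completes the induction.

After $E$ epochs, the output $w$ therefore has $s_{E+1}=0$. Since $h(t)\ge t-1/2$,

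$$g^0(w)\ge-s_1+\sum_{j=1}^E\big(s_j-s_{j+1}-\tfrac32\big)=-\tfrac32E.$$

As $0\le\chi\le1$ and the wall is nonnegative, also $g(w)+\nu\|w\|^2\ge-\frac32E$.

The point with $y_j=Ay_*$ for all $j$ has norm $R'$. Its value is $-A+\nu R'^2=-\frac52E$. The optimality gap is therefore at least $E$. ∎
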